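# Shortest-Path Feasibility with Real Lengths: An Almost Optimal Incremental Algorithm

Claude

*Autonomous unpublished manuscript*

We study the incremental shortest-path feasibility problem. A directed graph with $n$ vertices and real arc lengths undergoes arc insertions and length decreases. After each update one must output feasible potentials, or output a negative cycle and stop. The best bound previously known to us is one Dijkstra computation per update, which takes $\Theta(n^2)$ time on dense graphs. We give a deterministic algorithm that, starting from the empty graph, takes $n^{1+o(1)}$ amortized time per update. Arithmetic on lengths has unit cost, and the bound depends neither on the number of arcs nor on the magnitude or precision of the lengths. For algorithms that keep potentials explicitly, the bound is optimal up to the factor $n^{o(1)}$.

Additional Key Words and Phrases: Negative cycles, difference constraints, incremental algorithms, sparsification

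## 1. INTRODUCTION

In the shortest-path feasibility problem we are given a directed graph with $n$ vertices, $m$ arcs, and real arc lengths. We must exhibit either a negative cycle or potentials under which no arc has negative reduced cost. Applications such as temporal reasoning and satisfiability solving build the graph one constraint at a time, and they need each answer before the next constraint is known. Cherkassky et al. [2009] study such sequences of instances experimentally, under the name *incremental feasibility*. We consider the case in which every update inserts an arc or decreases a length.

A single update can be handled in $O(m+n\log n)$ time by running Dijkstra's algorithm on the old reduced costs [Ramalingam et al. 1999]. This is also the basic step of the arc-fixing algorithm of Cherkassky et al. [2009]. Refinements [Zhou and Müller 2004; Cotton and Maler 2006] often examine less of the graph, but have the same worst case. Building a dense graph in this way can take $n^4$ time, whereas the Bellman-Ford algorithm solves the final instance in $O(n^3)$.

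Two related problems have seen much progress. The static problem can be solved in near-linear time for polynomially bounded integer lengths [Bernstein et al. 2022]. Following Fineman [2024], it can now be solved in almost-linear time for real lengths [Hair et al. 2026]. In the incremental setting, Chen et al. [2024] detect the first negative cycle in $m^{1+o(1)}$ total time if the lengths are polynomially bounded integers. None of these results improves on one Dijkstra computation per update for real lengths.

Our main contribution removes the dependence on $m$.

**THEOREM 1.** *There is a deterministic algorithm that starts with $n$ vertices and no arcs and processes any online sequence of $t$ arc insertions and length decreases, with real lengths, in $t\cdot n^{1+o(1)}$ total time. After each update it outputs feasible potentials for all vertices, or it outputs a negative cycle and stops.*

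Thus all $m$ instances that arise as a graph is built can be solved online in $mn^{1+o(1)}$ time, essentially the Bellman-Ford bound for one of them. The improvement is polynomial whenever $m\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$. There is none on graphs with $O(n)$ arcs. We also show that $\Omega(n)$ potentials may have to change per update, so Theorem 1 determines the amortized cost of maintaining explicit potentials up to a subpolynomial factor.

Real lengths are difficult because a single update can make a large part of the graph nearly tight. Feasibility is then decided at a much finer scale, and this can happen $\Omega(m)$ times. Running an integer algorithm at every scale would take quadratic time. We instead charge each scale to the arcs whose final reduced costs lie at that scale. A range of scales with fewer than $\tau$ such arcs can be resolved on a skeleton with $O(\tau n)$ arcs. The algorithm does not know the final reduced costs, so it maintains certified lower bounds, called *floors*, on the ends of these ranges. Floors can rise often, and much of the design serves to make a rise cheap.

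Several ingredients are known. Our single-scale routine uses the interior-point method of Chen et al. [2022] in the incremental form of van den Brand et al. [2023] and Chen et al. [2024]. The latter also recognize cycles by large flow values, and Liu [2025] derives potentials from the same optimality certificate. The skeleton is built from the forests of Nagamochi and Ibaraki [1992], in the spirit of sparsification [Eppstein et al. 1997]. Discarding very slack arcs and contracting very tight ones is standard in strongly polynomial algorithms [Tardos 1985; Orlin 1993]. To our knowledge, the hierarchy of floors and its use of sparse certificates are new.

Section 2 fixes notation. Section 3 treats a single scale. Section 4 describes the algorithm, Section 5 proves it correct, and Section 6 bounds its running time. Section 7 gives the lower bound, and Section 8 concludes.

## 2. DEFINITIONS AND NOTATION

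A *potential* is a function $d:V\to\mathbf R$. The reduced cost, or *slack*, of an arc $(v,w)$ of length $\ell(v,w)$ is $\ell(v,w)+d(v)-d(w)$. A potential is *feasible* if no slack is negative. Cycles and walks are directed, and cycles are simple. We often use the fact that the slacks on a closed walk sum to its length.

The *components* of an arc set $X$ are the weak components of $(V,X)$, and $\operatorname{rank}X$ is $n$ minus their number. Every forest has a *tight potential*, under which all its arcs have slack zero. A union-find structure with offsets maintains such a potential as the forest grows. We store only the vertices that a structure has met, so creating a structure takes constant time.

We charge unit time for adding, subtracting, and comparing reals, and for multiplying or dividing them by $O(\log n)$-bit integers. Input loops can be checked on arrival, so we assume there are none. We treat a length decrease as the insertion of a parallel arc.

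Until the end of Section 6, assume that at most $m\le 2n^2$ arcs are inserted, where $m$ is known. Let
$$K=2^{\lceil\sqrt{\log n}\rceil},\qquad D=\min\{j:K^j>m\},\qquad a=3K^Dn,\qquad z=(100a)^3 .$$
Then $K$ and $2^D$ are $n^{o(1)}$, and $z$ is polynomial in $n$. No structure will hold more than $a$ arcs. A factor of $z$ absorbs the small polynomial losses in our estimates.

The following operation combines potentials computed at different scales.

**LEMMA 1.** *Given potentials $x,y$ and a number $h>0$, there is a potential $x'$ with the following property. If an arc has slacks $s_x$ and $s_y$ under $x$ and $y$, then its slack under $x'$ is at least $s_y-nh$ and at least $\min\{s_x,\ s_y+h\}$.*

PROOF. Sort the distinct values of $x-y$, and shorten to $h$ every gap between consecutive values that exceeds $h$. Let $g(v)$ be the resulting value at $v$, and put $x'=y+g$. For an arc $(v,w)$, let $\delta=s_x-s_y$ and $\delta'=g(v)-g(w)$. The new slack is $s_y+\delta'$, and $|\delta'|\le nh$. If $\delta\le0$, then $\delta'\ge\delta$. If $\delta>0$, then $\delta'\ge\min\{\delta,h\}$. ∎

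We call this operation *merging $x$ into $y$ with step $h$*.

## 3. A SINGLE SCALE

### 3.1 Known Results

We use three deterministic algorithms, always on graphs of size polynomial in $n$.

*Minimum-ratio cycles* [Chen et al. 2024, Theorem 3.8; restated in Liu 2025, Theorem 4]. Arcs have weights $w_e>0$ and gradients $g_e$, with $w_e$, $1/w_e$, and $|g_e|$ polynomially bounded. Given $q,\Gamma\in(0,1)$, the structure implicitly maintains a circulation $f$, whose entries may be negative. Arcs are inserted with zero flow. A *step* does one of the following, where $\gamma=n^{o(1)}$.

- It adds to $f$ a circulation $\Delta$ with $\sum w_e|\Delta_e|=\Gamma$ and $g\cdot\Delta\le-q\Gamma$.
- It certifies that $g\cdot\Delta\ge-\gamma q\sum w_e|\Delta_e|$ for every circulation $\Delta$.

A step reports some arcs together with their flows, and the weights and gradients of these arcs may then be changed. Each $f_e$ stays within $\Gamma/w_e$ of its last reported value $\tilde f_e$, which is initially zero. Any $s$ steps report at most $s/q$ arcs in total, counted from the start. Each operation and each report takes $n^{o(1)}$ amortized time.

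*Spanners* [Chuzhoy and Parter 2025]. In a simple undirected graph on $N$ vertices, under edge insertions and deletions, one can maintain a subgraph with $N^{1+o(1)}$ edges that joins the ends of every edge by a path of $N^{o(1)}$ edges. The update time is $N^{o(1)}$. Let $\beta=n^{o(1)}$, with $\beta\le n$, bound this path length for all $N\le n$.

*Static feasibility.* For polynomially bounded integer lengths, feasible integer potentials can be found in near-linear time when they exist; see, for example, Duong [2026, Theorem 1.1].

We need a spanner whose size adapts to the current graph.

**LEMMA 2.** *Under polynomially many updates to a multigraph, a spanner of stretch $\beta$ can be maintained in $n^{o(1)}$ amortized time. Its size is at most $n^{o(1)}$ times the current number of nonisolated vertices.*

PROOF. Keep one edge from each parallel class. Store the edges in $O(\log n)$ buckets that are merged and rebuilt as in a binary counter [Bentley and Saxe 1980]. When a bucket is built, split it into $O(\log n)$ layers as follows. If the remaining edges have degeneracy $k$, their $\lceil k/2\rceil$-core is the next layer. Removing this layer halves the degeneracy. Keep a spanner of each layer on that layer's own vertex set.

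When a layer has lost an eighth of its edges, dissolve it and reinsert the others. This causes $O(1)$ reinsertions per deletion. A layer built with $N$ vertices has at most $kN$ edges, and isolating $N/2$ of its vertices takes at least $kN/8$ deletions. Hence at least half the vertices of every surviving layer are nonisolated. There are $O(\log^2n)$ layers in all. ∎

### 3.2 Sieves

A *sieve* separates the arcs that lie on short cycles from those that can be given large slack.

**LEMMA 3.** *A sieve with unit $u>0$ receives, in batches, a set $I$ of at most $a$ arcs with lengths in $[-z^{27}u,z^{27}u]$. After a batch it may fail, but only if $I$ has a cycle of length less than $-u$. Otherwise it holds growing sets $L\subseteq O\subseteq I$ with these properties.*

*(a) Every arc of $L$ is on a cycle of length at most $z^2u/2$. Every arc of $O$ is on a cycle of length at most $z^8u/2$.*

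*(b) Every closed walk with at most $n^2$ arcs and length at most $2u$ lies in $L$.*

*(c) Some potential has slack at least $-z^3u$ on $I$ and at least $z^7u$ on $I\setminus O$. Its values on a given vertex set $U$ can be found in $(|U|+\operatorname{rank}I-\operatorname{rank}L+1)\,n^{o(1)}$ time.*

*The batches take $|I|\,n^{o(1)}$ time in total.*

PROOF. Give each arc the integer *cost* $c_e=\lceil \ell_e/u\rceil+2$, computed by binary search. Put $\eta=z^{-30}$ and define
$$\psi(s)=\begin{cases}\ln(1+s/\eta)&s\ge0,\\ s/\eta&s<0,\end{cases}\qquad\qquad \Phi(f)=\sum_e\bigl(c_ef_e-\psi(f_e)\bigr).$$
Run the minimum-ratio structure with
$$w_e=\psi'(\tilde f_e),\qquad g_e=c_e-w_e,\qquad \theta=\frac1{100\beta},\qquad q=\frac\theta\gamma,\qquad\Gamma=\frac q8 .$$
Rebuild it whenever $|I|$ doubles. After each batch, take steps until it returns a certificate. Fail if a reported flow is outside $[-z\eta,z]$, or if it has made more than $16|I|\ln(2/\eta)/q^2$ augmentations since it was built. Loops are not given to the structure. A loop shorter than $-u$ causes failure, and any other loop gets the fixed weight $c_e$.

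*Failure.* The function $1/\psi'$ is 1-Lipschitz. During an augmentation, therefore, $\psi'(f_e)$ is within $4\Gamma w_e$ of $w_e$. So $\Phi$ changes by at most $-q\Gamma+4\Gamma^2=-q^2/16$. Insertions do not change $\Phi$, and thus $\Phi\le0$.

Suppose no cycle is shorter than $-u$. Then the cost of every cycle is at least its number of arcs, so some potential makes all reduced costs $s_e$ lie in $[1,z^{28}]$. We may write $\Phi=\sum(s_ef_e-\psi(f_e))$. A term with $f_e\ge0$ is at least $f_e/2-\ln(2/\eta)$. A term with $f_e<0$ is at least $|f_e|/(2\eta)$. Consequently $\Phi\ge-|I|\ln(2/\eta)$ and all flows lie in $[-z\eta,z]$. The sieve does not fail.

*The sets.* Give each nonloop arc length $g_e+\theta w_e$, and give its reversal length $-g_e+\theta w_e$. The certificate says that this graph has no negative cycle. Hence there is a potential $\pi$ whose reduced costs $c_\pi$ satisfy
$$|c_\pi(e)-w_e|\le\theta w_e\qquad\text{for all }e\in I. \tag{1}$$
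At the end of a batch, add to $L$ the arcs with $w_e\le z$, and add to $O$ those with $w_e\le4z^7$. A walk as in (b) costs at most $2+3n^2$. By (1), all its weights are at most $z$. This proves (b).

For (a), let $w_e\le T$, where $T\in\{z,4z^7\}$. The claim is immediate for a loop. For any other arc, $f_e\ge1/(2T)$. Call an arc *heavy* if its flow is at least $1/(4aT)$, and let $S$ be the set reachable from the head of $e$ by heavy arcs. The flow out of $S$ is at most $1/(4T)$. If the tail of $e$ were outside $S$, the flow into $S$ would be at least $1/(2T)-2az\eta>1/(4T)$. So $e$ is on a cycle of heavy arcs. Heavy arcs have weight at most $8aT$, and by (1) the cycle costs at most $16anT$. This proves (a).

*Potentials.* Let $o$ be an integer potential that is tight, with respect to $c$, on a spanning forest of $L$. All reduced costs under $\pi$ are positive, so every arc of $L$ has $c_\pi(e)\le16anz$. Thus $\pi-o$ varies by at most $z^2$ on each component of $L$. Replace it on each component by its value at one vertex. This gives a potential $\pi'$ such that $\pi'-o$ is constant on components and
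$$|c_{\pi'}(e)-w_e|\le\theta w_e+2z^2 . \tag{2}$$

Contract the components of $L$, and divide the remaining arcs into $O(\log n)$ classes in which weights differ by a factor of at most two. Maintain the spanner of Lemma 2 for each class. When two components merge, reinsert the edges of the smaller one.

To answer a query, find a potential $y$ with $y-o$ constant on components that satisfies (2) on the spanner edges, with the bounds rounded outward to integers. This system of difference constraints is feasible, as $\pi'$ shows. Its size is $(\operatorname{rank}I-\operatorname{rank}L)\,n^{o(1)}$, and we solve it with the static algorithm.

The function $y-\pi'$ is constant on components and changes by at most $2\theta w_e+5z^2$ across a spanner edge $e$. It therefore changes by at most $\beta(4\theta w_e+5z^2)$ across an arbitrary arc $e$. Hence $c_y(e)\ge w_e/2-7\beta z^2$. With the original lengths, the slack of $e$ under $uy$ is at least $u(w_e/2-z^3)$. This proves (c). ∎

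## 4. THE ALGORITHM

### 4.1 Filters

A potential is *$(\tau,\lambda)$-flat* on an arc set $E$ if every slack is at least $-\lambda$ and fewer than $\tau$ slacks exceed $\lambda$. Let $\varphi_\tau(E)$ be the infimum of the $\lambda\ge0$ for which such a potential exists. Adding arcs cannot decrease $\varphi_\tau$. If $|E|<\tau$, then $\varphi_\tau(E)=0$ exactly when $E$ has no negative cycle.

A *filter of order $\tau$* holds the set $E$ of arcs it has received and a nondecreasing *floor* $\mu$, initially zero. Its *unit* is $u=\mu/z^{17}$. It also holds sets $L\subseteq O\subseteq E$, which are empty while $\mu=0$. The set $O$, its *output*, only grows.

A call to a filter supplies new arcs and a *request* $\nu\ge0$. The call makes $\mu\ge\nu$ and either succeeds or fails. After a failure, the next request must exceed the floor. We will prove the following properties.

- **(F1)** At all times $\mu\le\max\{2\nu^*,\varphi_\tau(E)\}$, where $\nu^*$ is the largest request so far.
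- **(F2)** If a call fails, then $\mu>0$ and $E$ has a cycle of length less than $-u/2$.

The other three hold after every successful call.

- **(F3)** Each arc of $L$ is on a cycle in $E$ of length at most $z^2u$. Each arc of $O$ is on one of length at most $z^8u$.
- **(F4)** If $\mu>0$, every closed walk in $E$ with at most $n^2$ arcs and length at most $u$ lies in $L$.
- **(F5)** Some potential has slack at least $-z^3u$ on $E$ and at least $z^7u$ on $E\setminus O$.

The algorithm gives every inserted arc to a *root* filter of order $K^D$, with request zero. If the floor of the root becomes positive, (F1) shows that there is a negative cycle, and we stop. Otherwise (F5) provides a feasible potential.

The floor changes only through the operation RAISE$(s)$, which sets $\mu\leftarrow2s$ if $\mu<s$ and otherwise does nothing. Every change at least doubles the floor.

### 4.2 The Skeleton

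A filter of order 1 is a *leaf*. A filter of order $\tau>1$ has $K$ children of order $\tau/K$, created when first needed. We write $E_i,O_i,L_i,\mu_i,u_i$ for the data of child $i$.

A nonleaf filter keeps forests $F_1,\dots,F_{2\tau-1}$. A new arc goes into the first forest in which its ends are not yet connected, and is then a *forest arc*. The components of each forest refine those of the preceding one, so binary search finds the right forest. If the ends are connected in all forests, the arc is a *bypass arc*.

The filter also keeps a forest of *ties*. Suppose a bypass arc $(v,w)$ arrives and its ends are not yet connected by ties. Let $p_j$ be the tight potential of $F_j$, and let $\delta$ be the median of the $2\tau-1$ numbers $p_j(w)-p_j(v)$. We add a tie consisting of two artificial arcs: $(v,w)$ of length $\delta$ and $(w,v)$ of length $-\delta$. The *excess* $\sigma(e)$ of a bypass arc is its slack under the tight potential of the ties. It never changes.

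The *skeleton* $H$ consists of the forest arcs and the tie arcs, and has at most $3\tau n$ arcs. Child 1 receives $H$, and child $i+1$ receives $O_i$.

### 4.3 Candidates

Every filter keeps a growing set $C\subseteq E$ of *candidates* and a tight potential $p$ of a spanning forest of $C$. Let $r(e)$ be the slack of a candidate under $p$. This value is fixed when $e$ enters $C$.

The *cycle sieve* has unit 1 and receives the candidates with all lengths set to zero. It never fails. By Lemma 3(a) and (b), both of its sets equal the set $Z$ of candidates that lie on cycles in $C$. This sieve does not depend on the floor and is never restarted.

An arc of $Z$ is *old* if it entered $Z$ when the floor was at most $\mu/z^{28}$, and is *young* otherwise. The old arcs form an earlier value of $Z$, so their components are strongly connected. The *length sieve* has unit $u$. It receives the young arcs, with lengths $r$, in the graph obtained by contracting the old arcs. It is restarted when the floor has changed.

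The filter's set $L$ consists of the old arcs and the set $L$ of the current length sieve. Its output $O$ consists of the old arcs and all arcs that have ever been in the set $O$ of a length sieve.

### 4.4 Processing a Call

Let $Q=z^{18}$. A call with no new arcs and $\nu\le\mu$ succeeds immediately. Any other call proceeds as follows.

1. Perform RAISE$(\nu)$.
2. In a leaf, add each new arc $e$ to $C$, perform RAISE$(|r(e)|/(2n))$, and go to Step 5. In any other filter, update the skeleton and perform RAISE$(-\sigma(e)/(2n^2))$ for each new bypass arc $e$.
3. For $i=1,\dots,K$, call child $i$ with request $Q\mu$ and with the arcs of $H$ (if $i=1$) or $O_{i-1}$ (if $i>1$) that it has not yet received.
   - If the child fails, perform RAISE$(2\mu_i/Q)$ and restart Step 3.
   - If it succeeds and $\mu_i\le2Q\mu$, set $k\leftarrow i$ and go to Step 4.

   If neither happens for any child, perform RAISE$(2\min_i\mu_i/Q)$ and restart Step 3.
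4. If $\mu>0$, add to $C$ the forest arcs in $O_k$ and the bypass arcs with $\sigma(e)\le z^9\mu$. The remaining bypass arcs wait in a heap.
5. If $\mu>0$, bring the two sieves up to date. The call fails if the length sieve fails.

Children $1,\dots,k$ are *active*. After Step 3,
$$E_1=H,\qquad E_{i+1}=O_i\ \ (i<k),\qquad z\mu\le u_k\le2z\mu,\qquad u_i>2z\mu\ \ (i<k). \tag{3}$$
When child $i$ fails, its parent's floor becomes $4\mu_i/Q$. Its next request therefore exceeds its floor, as required.

## 5. CORRECTNESS

We prove (F1)–(F5) by induction on the order, assuming them for the children. Section 6 shows that calls terminate.

### 5.1 Floors

**LEMMA 4.** *If $x$ is $(\tau,\lambda)$-flat on $E$, then every tie arc has slack in $[-n\lambda,n\lambda]$ under $x$, and every bypass arc has $\sigma(e)\ge-n^2\lambda$.*

PROOF. The forests contain $2\tau-1$ arc-disjoint undirected paths between the ends $v,w$ of a tie. At least $\tau$ of them have all slacks in $[-\lambda,\lambda]$. For each of these, $p_j(w)-p_j(v)$ is within $n\lambda$ of $x(w)-x(v)$. The same is then true of the median.

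The slack of a bypass arc is its excess plus the slacks of fewer than $n$ tie arcs. Since this slack is at least $-\lambda$, the second claim follows. ∎

**LEMMA 5.** *Property (F1) holds.*

PROOF. It suffices to show that $2s\le\varphi_\tau(E)$ for every RAISE$(s)$ in Steps 2 and 3. Let $x$ be $(\tau,\lambda)$-flat on $E$. In a leaf, $r(e)$ is a signed sum of at most $n$ slacks of $x$, so $|r(e)|\le n\lambda$. Lemma 4 covers the other raise in Step 2. It also shows that $x$ has slack at least $-n\lambda$ on $H$.

If child $i$ fails, then $H$ has a cycle shorter than $-u_i/2$. Hence $\lambda\ge u_i/(2n^2)\ge4\mu_i/Q$.

Finally, suppose all $K$ children succeed with $\mu_i>2Q\mu$. No request to them has exceeded $Q\mu$, so (F1) gives $\varphi_{\tau/K}(E_i)\ge\mu_i$ for each $i$. Assume that $\lambda<\min_i\mu_i/z$.

The potential $x$ is not $(\tau/K,\mu_i/2)$-flat on $E_i$, although all its slacks there are at least $-\mu_i/2$. So at least $\tau/K$ arcs of $E_i$ have slack greater than $\mu_i/2$. By Lemma 4, none of them is a tie arc. By (F3), every arc of $O_i$ has slack at most $z^8u_i+n^2\lambda<\mu_i/2$, so none of them is in $O_i$.

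The sets $E_i\setminus O_i$ are disjoint. We have therefore found $\tau$ arcs of $E$ with slack greater than $\lambda$, a contradiction. Thus $\lambda\ge\min_i\mu_i/z\ge4\min_i\mu_i/Q$. ∎

### 5.2 Candidates

**LEMMA 6.** *At the start of Step 5, $|r(e)|\le z^{10}\mu$ for every candidate $e$.*

PROOF. In a leaf this follows from Step 2. Otherwise, start with the potential (F5) of child $k$. For $i=k-1,\dots,1$, merge the current potential into that of child $i$ with step $z^6u_i$. By Lemma 1, the result has slack at least $-z^3u_k\ge-2z^4\mu$ on all of $H$.

By (3) and (F3), every forest arc in $C$ is on a cycle in $H$ of length at most $2z^9\mu$. This includes arcs added in earlier calls, because the floor never falls. Every bypass arc in $C$ has excess between $-2n^2\mu$ and $z^9\mu$. Every tie arc has slack at most $2z^4\mu$ in absolute value.

It follows that all candidates have slack in $[-3z^9\mu,3z^9\mu]$. Each $r(e)$ is a signed sum of at most $n$ such slacks. ∎

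Young arcs thus have $|r(e)|\le z^{27}u$, as the length sieve requires. Old arcs have $|r(e)|\le u/z$. A cycle in the contracted graph expands to a cycle in $E$ whose length differs by at most $nu/z$. Also, every old arc is on a cycle of old arcs. Properties (F2) and (F3) now follow from Lemma 3. Arcs that entered $O$ earlier still satisfy (F3), since the unit never falls.

### 5.3 Potentials

In a leaf with $\mu=0$, the potential $p$ makes every slack zero, and there is nothing more to prove. In every other case we describe the filter, after a successful call, as a sequence of *stages*. Stage $j$ has arc sets $P_j\subseteq I_j\subseteq E$, a potential $y_j$, and a unit $u_j$.

- Each active child $j$ gives a stage, with its own unit and its potential (F5). The set $I_j$ consists of the forest arcs in $E_j$ and all bypass arcs. We put $P_j=I_{j+1}$ for $j<k$, and $P_k=I_k\cap C$.
- If $\mu>0$, the cycle sieve gives the next stage, with $I_j=C$, $P_j=Z$, and $u_j=z^{10}\mu$. Its potential is $p$ plus $u_j$ times the potential of the sieve.
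- If $\mu>0$, the length sieve gives the last stage, with $I_j=Z$, $P_j=O$, and $u_j=u$. Its potential is $p$ plus the potential of the sieve.

We have $I_1=E$ and $P_j\subseteq I_{j+1}$. Every stage except the last has $u_j>0$ and $u_j\ge z\mu=z^{18}u$. Moreover,
$$y_j\text{ has slack at least }-z^4u_j\text{ on }I_j\text{ and at least }z^7u_j/2\text{ on }I_j\setminus P_j. \tag{4}$$

For the sieves, (4) follows from Lemmas 3 and 6. For forest arcs in a child, it follows from (F5). Now consider bypass arcs. Each tie is a cycle of length zero, so by (F4) every active child has received all ties. The slack of a bypass arc under $y_j$ is therefore within $nz^3u_j$ of its excess. The excess is at least $-2n^2\mu\ge-u_j$. If $\mu>0$ and the arc is not in $C$, its excess is greater than $z^9\mu\ge z^8u_k/2$. If $\mu=0$, then $u_k=0$ and all excesses are nonnegative. This proves (4).

**LEMMA 7.** *If $\mu>0$, every closed walk in $E$ with at most $n^2$ arcs and length at most $z^2u$ lies in every set $I_j$. Property (F4) holds.*

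PROOF. Suppose the walk lies in $I_j$ and stage $j$ is not the last. By (4), each of its arcs has slack at most $z^2u+n^2z^4u_j<z^7u_j/2$ under $y_j$. So the walk lies in $P_j\subseteq I_{j+1}$.

In particular, it lies in $Z$. If its length is at most $u$, contracting the old arcs leaves a closed walk of length at most $2u$. Lemma 3(b) then applies. ∎

Call the components of $L$ *cells*, and fix a representative vertex in each cell.

**LEMMA 8.** *Property (F5) holds.*

PROOF. Let $y^*$ be the potential of the last stage. It satisfies the bounds of (F5) on the input of that stage. For each earlier stage, define $\hat y_j$ by requiring that $\hat y_j-y^*$ be constant on each cell and that $\hat y_j=y_j$ at the representatives.

If $\mu=0$, cells are single vertices and $\hat y_j=y_j$. Otherwise, by (F3) and Lemma 7, each arc of $L$ is on a cycle of length at most $z^2u$ that lies in the input of every stage. By (4), $y_j-y^*$ then varies by at most $2n^2z^4u_j$ on a cell. In both cases $\hat y_j$ has slack at least $-z^5u_j$ on $I_j$ and at least $z^7u_j/4$ on $I_j\setminus P_j$.

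Start with $x=y^*$. Take the earlier stages from last to first, and merge $x$ into $\hat y_j$ with step $z^6u_j$. By Lemma 1, every arc of $I_j\setminus P_j$ gets slack at least $u_j$. Every arc of $P_j$ gets at least the smaller of $u_j$ and its previous slack. Since $u_j\ge z^7u$, the bounds of (F5) now hold on $I_j$. At the end they hold on $I_1=E$. ∎

## 6. RUNNING TIME

### 6.1 Updates

**LEMMA 9.** *All calls together take $mn^{1+o(1)}$ time.*

PROOF. There are at most $K^j$ filters at depth $j\ge1$, and each receives at most $3K^{D-j+1}n$ arcs. Since $K^D\le Km$, the filters receive $O(DK^2mn)$ arcs in all.

Each such arc is given to the cycle sieve at most once. It is young for $O(\log n)$ values of the floor, so it is given to $O(\log n)$ length sieves. Let $R$ be the number of times an arc is given to a filter or a sieve. Then $R=mn^{1+o(1)}$.

Sieves, forests, and heaps take $Rn^{o(1)}$ time. A tie takes $\tau n^{o(1)}$ time to compute, and a filter has at least $2\tau-1$ forest arcs per tie, so ties fit within the same bound.

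It remains to count calls. Call a call *quiet* if neither it nor any call nested in it involves giving an arc to a filter or a sieve. A quiet call cannot fail. We claim that it ends with floor at most the larger of $2\nu$ and the previous floor, and that at most one of its subcalls does not return immediately.

Whenever Step 3 starts or restarts, some child has $\mu_i\le2Q\mu$. This holds initially, after each raise in Step 3, and after each completion of Step 3. Consider a pass through Step 3 whose subcalls are all quiet, and let $i$ be the first such child. Earlier children return immediately. By induction on the order, child $i$ returns with $\mu_i\le2Q\mu$. So the pass ends Step 3 without a raise, which proves the claim.

A quiet call therefore generates $O(KD)$ calls. There are $O(DR)$ other calls, and every restart of Step 3 follows one of them. The total number of calls is $O(K^2D^2R)$. ∎

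### 6.2 Reporting Potentials

There may be far more than $n$ filters, so reporting cannot afford to visit them all. Define the *width* of a filter by
$$\kappa=\operatorname{rank}E-\operatorname{rank}L .$$

**LEMMA 10.** *After a successful call, the widths of the active children sum to at most $2\kappa$.*

PROOF. We first show that $\operatorname{rank}L_i\ge\operatorname{rank}L$ for every active child. Let $e\in L$, so that $\mu>0$. By (F3) and Lemma 7, $e$ is on a cycle in $I_i$ of length at most $z^2u$. Replace each bypass arc of this cycle by the path of ties between its ends. The result is a closed walk in $E_i$ with at most $n^2$ arcs and length at most $z^2u+2n^3\mu\le u_i$. By (F4) it lies in $L_i$, so $L_i$ connects the ends of $e$.

Next we show that $E_{i+2}\subseteq L_i$ for $i\le k-2$. By (F3), the potential (F5) of child $i$ gives every arc of $O_i=E_{i+1}$ a slack in $[-2z^8u_i,2z^8u_i]$. Since $\mu_{i+1}>2Q\mu$, property (F1) yields $\mu_{i+1}\le2z^8u_i$. Each arc of $E_{i+2}=O_{i+1}$ is then on a cycle of length at most $z^8u_{i+1}\le u_i$. By (F4), it is in $L_i$.

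Finally, $\operatorname{rank}E_i\le\operatorname{rank}E$, because ties join vertices that are already connected. This settles the case $k=1$. For $k\ge2$, the sum of the widths is at most
$$\sum_{i\le k-2}(\operatorname{rank}E_i-\operatorname{rank}E_{i+2})+\sum_{i=k-1}^{k}(\operatorname{rank}E_i-\operatorname{rank}L)=\operatorname{rank}E_1+\operatorname{rank}E_2-2\operatorname{rank}L\le2\kappa.\qquad ∎$$

**LEMMA 11.** *The potential (F5) of the root can be computed in $n^{1+o(1)}$ time.*

PROOF. Call a cell *proper* if it is not a whole component of $E$. There are at most $2\kappa$ proper cells. We keep them in a list by comparing the sizes of cells and components. Each union changes the list in $O(1)$ places. When a length sieve is discarded we undo its unions, at a cost covered by Lemma 9.

Suppose the potential of a filter is wanted on a set $U$. The construction of Lemma 8 can be applied separately to different components of $E$. On a component that is a single cell it only adds a constant to $y^*$, so there we use $y^*$ itself. Isolated vertices may be given any value.

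On the proper cells, every potential in the construction differs from $y^*$ by a constant on each cell. It therefore suffices to evaluate the stages at the representatives of these cells and to merge the resulting values. This takes at most $K$ recursive queries, each on at most $2\kappa$ vertices. It takes none if $\kappa=0$.

Since $L\subseteq Z\subseteq C\subseteq E$, the rank difference in Lemma 3(c) is at most $\kappa$ for both sieves. Apart from recursion, the query thus takes $(|U|+K\kappa+1)\,n^{o(1)}$ time. By Lemma 10, the filters queried at depth $j$ have total width at most $2^jn$. The total time is $2^DKn\cdot n^{o(1)}=n^{1+o(1)}$. ∎

PROOF OF THEOREM 1. Divide the updates into epochs. An epoch begins with the $m_0\le n^2$ current arcs, keeping only the shortest of any parallel arcs. It sets $m=2\max\{m_0,1\}$, inserts the current arcs into a new root, and continues until that root has received $m$ arcs. At least half of the insertions in a completed epoch are actual updates, and $m$ at most doubles between epochs. So the values of $m$ sum to $O(t)$.

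Lemmas 9 and 11 give the time bound. If the floor of the root becomes positive, the last update has created a negative cycle. One run of Dijkstra's algorithm with the previous potential finds it. ∎

## 7. WORST-CASE INSTANCES

**THEOREM 2.** *For every $n\ge4$ there is an arbitrarily long random update sequence, independent of the algorithm, that creates no negative cycle and has the following property. Every online algorithm that maintains feasible potentials changes at least $\lfloor n/2\rfloor/2$ of them in expectation at each update after the first $n+2$.*

PROOF. Split the vertices into sets $X$ and $Y$, each of size at least $\lfloor n/2\rfloor$, and span each set by a cycle of zero-length arcs. A feasible potential is constant on each set. Let $\delta$ be its value on $Y$ minus its value on $X$. An arc from $X$ to $Y$ of length $b'$ and an arc from $Y$ to $X$ of length $-b$ confine $\delta$ to the interval $[b,b']$, initially $[0,1]$.

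Each further update decreases one of these two lengths so that only the left third or the right third of the interval remains. The third is chosen by a fair coin. With probability at least $1/2$ the current $\delta$ is excluded. In that case every potential in $X$ or every potential in $Y$ must change. ∎

For $\Theta(n^2)$ steps, each update can use a new pair of vertices. The bound therefore also holds for insertions into a simple graph.

## 8. CONCLUDING REMARKS

Under arc insertions and length decreases, explicit feasible potentials for real lengths can be maintained in $n^{1+o(1)}$ amortized time, and $\Omega(n)$ is necessary. The algorithm relies on data structures with large subpolynomial overheads, and we do not claim that it is practical. The hierarchy uses them only through Lemma 3, so a simpler sieve could be substituted directly.

Two questions remain open. Theorem 2 does not apply to algorithms that only detect the first negative cycle, and we do not know whether detection is possible in $n^{1-\varepsilon}$ amortized time for real lengths. We also do not handle deletions or length increases, which can invalidate the floors.
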